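\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\ball}{\mathbb{B}^{k\times m}_{W_0}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\conv}{conv}

\title{The Exact Rate of ERM in Vector-valued Prediction:\\ Input Dimension, Smoothness and Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Empirical Risk Minimization (ERM) over linear predictors with $m$ features and $k$ outputs, constrained to a unit Frobenius ball around a reference matrix, under a convex Lipschitz loss. \citet{SK24} showed that some ERM may need $\widetilde\Omega(k/\eps^2)$ examples when $m$ is proportional to the sample size. We determine the sample complexity up to absolute constants for every $k$, every $m\ge3$ and every smoothness parameter $\beta\in[1,\infty]$. It equals
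\[
\Theta\Big(\frac1{\eps^2}+\frac k\eps\min\Big\{\frac1\eps,\ \sqrt m,\ \beta\Big\}\Big),
\]
and the lower bound holds for \emph{every} ERM. For $m\ge2\log_2(2k)$ we also determine the dependence on the norm of the reference matrix. In particular, once $n\ge k\log(2n)$, every ERM on $n$ examples can have excess risk $\Omega(\sqrt{k/n})$ with a zero reference matrix and only $\Theta(n/k)$ features.
\end{abstract}

\section{Introduction}

Many supervised learning methods compute several linear scores from one feature vector and pay a loss that depends on all of the scores together. They are instances of vector-valued prediction (VVP), the problem of learning over functions
\[
x~\mapsto~\ell(Wx),\qquad W\in\R^{k\times m},\quad \|W-W_0\|_F\le1,
\]
where $\ell:\R^k\to\R$ is a loss function and $W_0$ is a reference matrix. When $\ell$ is convex and Lipschitz, stochastic gradient descent attains excess risk $O(1/\sqrt n)$ from $n$ examples, whatever the dimensions. \citet{MS23} discovered that uniform convergence can nevertheless fail.

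\citet[Theorem~1]{SK24} quantified the consequence for empirical risk minimization (ERM). They constructed an instance in which some ERM has excess risk $\widetilde\Omega(\sqrt{k/n})$, nearly matching the $O(\sqrt{k/n})$ bound of \citet{Mau16}. Their instance has $m=\Theta(n)$ features, a non-smooth loss and a reference matrix of Frobenius norm $\Theta(\sqrt k)$. It also has an ERM with zero excess risk. This leaves open how the rate depends on the number of features, on smoothness and on the reference matrix, and whether a careful choice among the minimizers improves it.

\subsection{Our contributions}

Our answers are stated in terms of the rate
\begin{equation}\label{eq:rate}
R=\frac1{\sqrt n}+\min\Big\{1,\ \sqrt{\frac kn},\ \frac{k\sqrt m}{n},\ \frac{\beta k}{n}\Big\},
\end{equation}
where $\beta\in[1,\infty]$ is the smoothness of the loss and $\beta=\infty$ is the non-smooth case.

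\begin{enumerate}[label=(\roman*)]
\item For all $k,n,\beta$ and all $m\ge3$, there is an instance in which, with constant probability, every ERM has excess risk $\Omega(R)$ (Theorem~\ref{thm:lower}). For $\beta=\infty$ and $k\le n$ this gives $\Omega(\sqrt{k/n})$ with $m=\Theta(n/k)$. Compared with \citet{SK24}, the bound loses no logarithm, needs a factor $k$ fewer features, and applies to the best ERM.

\item In every instance, all ERMs have excess risk $O(R)$ (Theorem~\ref{thm:upper}). The effective dimension of the problem is thus at most $k\sqrt m$, although there are $km$ parameters. For example, when $m=1/\eps$ and $k\ge1/\sqrt\eps$, the bounds of \citet{Mau16} and \citet{CLY24} ask for at least $k/\eps^2$ examples, while the correct number is $\Theta(k/\eps^{3/2})$.

\item If the reference matrix must satisfy $\|W_0\|_F\le B-1$, and $m\ge2\log_2(2k)$, then the rate of both the best and the worst ERM is of order
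\begin{equation}\label{eq:rateB}
R_B=\min\Big\{R,\ \frac{B}{\sqrt{\log(2n)}},\ \frac{\beta B^2}{\log(2n)}\Big\}
\end{equation}
(Theorem~\ref{thm:init}). Hence the $\sqrt{k/n}$ lower bound holds with $W_0=0$ for $k$ up to order $n/\log n$, and no further.
\end{enumerate}

Solving $R\asymp\eps$ for $n$ gives the sample complexity in the abstract, for confidence $0.9$ and $\eps$ below an absolute constant. As $m$ grows from a constant to $1/\eps^2$, the non-smooth complexity moves from the $k/\eps+1/\eps^2$ of $k$-dimensional stochastic convex optimization to $k/\eps^2$.

\subsection{Additional related work}

\paragraph{Upper bounds for VVP.}
Bounds logarithmic in $k$ are known for losses that are Lipschitz in the $\ell_\infty$ norm \citep{LDZK19} and for multi-label losses built from smooth base losses \citep{ZZ25}. \citet{SK24} ask about the role of smoothness for $\ell_2$-Lipschitz losses. Our results show that Euclidean smoothness alone saves up to a factor $1/\eps$ and leaves the dependence on $k$ linear. We use two known devices: the perceptron construction of $\ell_\infty$ covers \citep{Zha02}, and the self-bounding property of smooth nonnegative functions, which \citet{SST10} used to obtain fast rates up to logarithmic factors.

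\paragraph{Lower bounds and size-independent bounds.}
Our hard instance builds on that of \citet{SK24}, in which one block of outputs names an example and another holds a codeword for a labeling of a group of examples. That design develops ideas of \citet{MS23} and \citet{Fel16}. For $W_0=0$ and unrestricted dimensions, \citet{MS23} place the sample complexity of uniform convergence between $\exp(\Omega(\eps^{-2}))$ and $\exp(O(\eps^{-2}\log(1/\eps)))$, where the lower bound does not require the loss to be convex. Theorem~\ref{thm:init} gives $\exp(\Theta(\min\{\eps^{-2},\beta/\eps\}))$ for ERM with convex losses. See \citet{Sha26} for recent size-independent bounds for deep networks.

\paragraph{Stochastic convex optimization.}
In $d$-dimensional stochastic convex optimization (SCO), the worst ERM needs $\widetilde\Theta(d/\eps+1/\eps^2)$ examples \citep{Fel16,CLY24}, and \citet{Fel16} showed that linear dependence on $d$ persists for smooth losses. Our upper bound starts from the reduction of \citet{CLY24} to Bregman divergences. \citet{BL26} constructed an SCO instance with $d=\Theta(n)$ whose unique ERM overfits. We borrow their idea of recording the sample in auxiliary parameters and decoding it by a convex link. Their record is produced by loss terms that differ from one example to another, and their loss is non-smooth. Here all examples share one function $\ell$, which may have to be smooth, so we need a different mechanism.

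\section{Problem Setup and Basic Definitions}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_1,e_2,\dots$ is the standard basis. The matrix with first row $\theta^\top$ and remaining rows $V$ is $[\theta;V]$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants whose values may change between occurrences. A function is \emph{$\beta$-smooth} if it has a $\beta$-Lipschitz gradient; for $\beta=\infty$ this imposes no condition.

\paragraph{Vector-valued prediction.}
A \emph{$(k,m,\beta)$-instance} consists of a convex, $1$-Lipschitz, $\beta$-smooth loss $\ell:\R^k\to\R$, a matrix $W_0\in\R^{k\times m}$, and a distribution $\D$ on the unit ball of $\R^m$. Throughout, $\beta\in[1,\infty]$. For a sample $S=(x_1,\dots,x_n)\sim\D^n$, the population and empirical risks are
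\[
L(W)=\E_{x\sim\D}\,\ell(Wx),\qquad \hL(W)=\frac1n\sum_{i=1}^n\ell(Wx_i).
\]
Both are minimized over $\ball=\{W:\|W-W_0\|_F\le1\}$. We fix a minimizer $W^*$ of $L$. An \emph{ERM} is any minimizer $\hW$ of $\hL$.

\paragraph{Standard facts.}
If $g$ is convex and $1$-Lipschitz, its Moreau envelope $y\mapsto\min_z\{g(z)+\frac\beta2\|y-z\|^2\}$ is convex, $1$-Lipschitz, $\beta$-smooth and uniformly within $1/(2\beta)$ of $g$.

We also use McDiarmid's inequality. If $Y$ is a function of $n$ independent variables and changing one of them changes $Y$ by at most $a$, then $\E e^{t(Y-\E Y)}\le e^{t^2na^2/8}$ for all $t$. In particular, $Y\le\E Y+a\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

\section{Lower Bound for All ERMs in Convex Vector-Valued Prediction}\label{sec:lower}

Our first result shows that no rule for choosing among empirical minimizers can beat the rate \eqref{eq:rate}.

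\begin{theorem}\label{thm:lower}
Let $k,n\ge1$, $m\ge3$ and $\beta\in[1,\infty]$. There is a $(k,m,\beta)$-instance such that, with probability at least $1/8$ over $S\sim\D^n$, every ERM $\hW$ satisfies
\[
L(\hW)-L(W^*)\ge cR.
\]
\end{theorem}

The term $1/\sqrt n$ comes from a linear loss. All the other terms come from one construction.

\begin{lemma}\label{lem:hard}
Let $d,q,J$ be positive integers with $d\ge32$, $q\le d/4$, $2d\le k$, $q+J\le m$ and $dJ\le n$. Let $v_1,\dots,v_d\in\R^q$ be unit vectors with pairwise inner products at most $1-\alpha$, where $\alpha>0$, and let $0<r\le1/(4\sqrt J)$. Then there is a $(k,m,\beta)$-instance with
\[
\|W_0\|_F=\Big(\frac{r\sqrt q}{4\alpha}-\frac12\Big)_+
\]
such that, with probability at least $1/2$, every ERM satisfies
\[
L(\hW)-L(W^*)\ge c\,\frac{dJ}{n}\min\{r,\beta r^2\}.
\]
If $m=q+J$, the ERM is unique on this event.
\end{lemma}

Appendix~\ref{app:lower} derives Theorem~\ref{thm:lower} by choosing the parameters. We now describe the ideas behind the lemma.

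The examples form a $d\times J$ grid. Example $(i,j)$ is close to $\frac12(v_i,e_j)$, so the names $v_i$ are shared by all $J$ groups and $q+J$ features suffice. A bad predictor copies $v_i$ to its output. In the column of group $j$ it stores a codeword for the set of examples of that group that the sample missed. The loss measures distance to a convex set, chosen so that only the missed examples are penalized. The copying block has rank $q$, and if its norm is small the predictor can supply it without help from $W_0$.

This makes the bad predictor one ERM among many. To make it the only one, we let an additional output fit a constant by least squares. For inputs in sufficiently general position, each fitted value reveals both the example and the set of sampled examples. An arbitrarily weak convex term then reads this value and pulls the other outputs to any target we wish.

\begin{lemma}\label{lem:select}
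Let $k\ge2$, and let $x_1,\dots,x_N\in\R^m$ be vectors whose $Nm$ coordinates are algebraically independent over $\mathbb Q$. Let a matrix $V_T\in\R^{(k-1)\times m}$ be given for each $T\subseteq[N]$. For every $n$ and $\kappa>0$ there is a convex, $\kappa$-Lipschitz, $\kappa$-smooth function $\Phi:\R^k\to\R$ with the following property. Whenever $\nu\in\{0,\dots,n\}^N$ has support $T$ with $|T|>m$, the function
\[
W\mapsto\sum_{a}\nu_a\Phi(Wx_a)
\]
has a unique minimizer over $\R^{k\times m}$, and this minimizer is $[\theta;V_T]$ for some $\theta$ with $\|\theta\|\le1/2$.
\end{lemma}

We prove Lemma~\ref{lem:select} first and then Lemma~\ref{lem:hard}.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
We consider only the finitely many $\nu$ whose support has more than $m$ elements. By algebraic independence, any $m$ of the vectors $x_a$ span $\R^m$. Hence $\theta\mapsto\sum_a\nu_a(\langle\theta,x_a\rangle-1)^2$ has the unique minimizer
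\[
\theta_\nu=\Big(\sum_a\nu_ax_ax_a^\top\Big)^{-1}\sum_a\nu_ax_a.
\]
For $a$ in the support $T$ of $\nu$, put $s_{\nu,a}=\langle\theta_\nu,x_a\rangle$.

\emph{The number $s_{\nu,a}$ determines $a$ and $T$.}
Suppose that $s_{\nu,a}=s_{\nu',a'}$, where $\nu'$ has support $T'\ni a'$. Both sides are rational functions, with rational coefficients, of the coordinates of $x_1,\dots,x_N$. By algebraic independence they are the same rational function. They therefore agree at every configuration of $N$ vectors in which the vectors indexed by $T$, and those indexed by $T'$, span $\R^m$.

Consider the configuration $\xi_b=(1,b,\dots,b^{m-1})$, $b\in[N]$. Here $\langle e_1,\xi_b\rangle=1$ for all $b$, and any $m$ of the vectors span. Since $|T|,|T'|>m$, the equality still holds after any one vector is replaced.

First replace $\xi_a$ by $0$. Then $e_1$ is the least squares solution for both $\nu$ and $\nu'$, so $s_{\nu,a}=0$, while $s_{\nu',a'}=1$ unless $a'=a$. Thus $a'=a$.

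Next suppose that some $b$ lies in $T\setminus T'$, so that $b\ne a$. Starting again from $(\xi_1,\dots,\xi_N)$, replace $\xi_b$ by $2\xi_a$. This leaves $s_{\nu',a}=1$, and so $s_{\nu,a}=1$. Then $\theta_\nu$ has residual $1$ on the new vector, and its weighted squared error is at least $\nu_b$. The error of $e_1$ is exactly $\nu_b$, so $e_1$ is a minimizer. But the gradient of the error at $e_1$ is $4\nu_b\xi_a\neq0$, a contradiction. By symmetry, $T=T'$.

\emph{Construction of $\Phi$.}
Choose $\gamma>0$ with $\|\gamma\theta_\nu\|\le1/2$ for all $\nu$. By the previous step, the finitely many conditions
\[
\psi(\gamma s_{\nu,a})=V_Tx_a\qquad(a\in T=\operatorname{supp}\nu)
\]
are consistent, so a compactly supported $C^\infty$ function $\psi:\R\to\R^{k-1}$ satisfies them. Take a bounded open interval that contains the support of $\psi$ and all the points $\gamma s_{\nu,a}$. Let $\phi:\R\to\R$ be a convex $C^2$ function with bounded first and second derivatives that equals $(s-\gamma)^2$ on this interval. Put $\omega(y)=\sqrt{1+\|y\|^2}$ and $M=1+\max_s\|\psi''(s)\|$, and define
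\[
\Phi_0(s,w)=M\phi(s)+\omega(w-\psi(s)),\qquad(s,w)\in\R\times\R^{k-1}.
\]
Since $\omega$ is convex and $\|\nabla\omega\|\le1$, the second derivative of $\Phi_0$ in a direction $(\dot s,\dot w)$ is at least
\[
\big(M\phi''(s)-\|\psi''(s)\|\big)\dot s^2\ge0.
\]
So $\Phi_0$ is convex. Its gradient and Hessian are bounded, and we let $\Phi$ be a sufficiently small positive multiple of it.

\emph{The minimizer.}
Write $W=[\theta;V]$. The convex function $\theta\mapsto\sum_a\nu_a\phi(\langle\theta,x_a\rangle)$ agrees near $\gamma\theta_\nu$ with a strictly convex quadratic minimized at that point. Hence $\gamma\theta_\nu$ is its unique global minimizer. The remaining sum $\sum_a\nu_a\,\omega(Vx_a-\psi(\langle\theta,x_a\rangle))$ is always at least $\sum_a\nu_a$. At $\theta=\gamma\theta_\nu$, equality holds exactly when $Vx_a=V_Tx_a$ for all $a\in T$, that is, when $V=V_T$. The unique minimizer is therefore $[\gamma\theta_\nu;V_T]$.
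\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
We may assume $m=q+J$. For larger $m$, pad the inputs and $W_0$ with zeros. The first $q+J$ columns of any ERM of the padded instance then form an ERM of the original instance, with the same excess risk.

\emph{The main part of the loss.}
Since $k-1-q\ge d+1$, Lemma~\ref{lem:pack} in Appendix~\ref{app:lower} gives unit vectors $u_A\in\R^{k-1-q}$, indexed by $A\subseteq[d]$, with pairwise inner products at most $7/8$. Let $\lambda=r/(8\alpha)$ and define
\[
y_{i,A}=(\lambda v_i,ru_A)\in\R^{k-1},\qquad K_0=\conv\{y_{i,A}:i\notin A\}.
\]
Fix $i\in A$. The inner product with $(v_i,u_A)$ equals $\lambda+r$ at $y_{i,A}$. It is at most $\lambda+r-r/8$ at every other $y_{i',A'}$, and hence on $K_0$. Consequently,
\begin{equation}\label{eq:sep}
\dist(y_{i,A},K_0)\ge\frac r{8\sqrt2}\ge\frac r{12}\qquad\text{for }i\in A.
\end{equation}
Let $K$ be the closed $(r/48)$-neighborhood of $K_0$. Let $h(t)=\beta t^2/2$ for $0\le t\le1/\beta$ and $h(t)=t-1/(2\beta)$ for larger $t$, with $h(t)=t$ if $\beta=\infty$. Set
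\[
\ell_0(w)=\tfrac12h(\dist(w,K)).
\]
For finite $\beta$, the function $2\ell_0$ is the Moreau envelope of $\dist(\cdot,K)$. In all cases $\ell_0$ is nonnegative, convex, $\frac12$-Lipschitz and $\frac\beta2$-smooth.

\emph{Inputs and targets.}
For $(i,j)\in[d]\times[J]$ let $\bar x_{ij}=\frac12(v_i,e_j)\in\R^{m}$. For $T\subseteq[d]\times[J]$ let $A_j(T)=\{i:(i,j)\notin T\}$ and
\[
V_T=2\begin{pmatrix}\lambda I_q&0&\cdots&0\\0&ru_{A_1(T)}&\cdots&ru_{A_J(T)}\end{pmatrix},
\qquad\text{so that}\quad V_T\bar x_{ij}=y_{i,A_j(T)}.
\]
Tuples with algebraically independent coordinates have full Lebesgue measure. We can therefore choose vectors $x_{ij}$ in the unit ball, with jointly algebraically independent coordinates, such that $\|V_T(x_{ij}-\bar x_{ij})\|\le r/48$ for all $T,i,j$. By the definition of $K$ and \eqref{eq:sep},
\begin{equation}\label{eq:values}
\ell_0(V_Tx_{ij})=0\ \text{ if }(i,j)\in T,\qquad \ell_0(V_Tx_{ij})\ge\tfrac12h(r/24)\ \text{ if }(i,j)\notin T.
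\end{equation}

\emph{The instance.}
Let $\D$ give mass $1/n$ to each $x_{ij}$ and the remaining mass to $0$. Take $\Phi$ from Lemma~\ref{lem:select}, applied to these inputs and targets with $\kappa=\frac{dJ}{64n}h(r/24)\le\frac12$, and let
\[
\ell(s,w)=\ell_0(w)+\Phi(s,w).
\]
This loss is convex and $1$-Lipschitz, and it is $\beta$-smooth because $\beta\ge1$.

Let $\Lambda\in\R^{k\times m}$ be obtained from $[0;V_T]$ by setting everything outside the block $2\lambda I_q$ to zero. Then $\|\Lambda\|_F=r\sqrt q/(4\alpha)$. Let $W_0$ be the nonnegative multiple of $\Lambda$ of norm $(\|\Lambda\|_F-\frac12)_+$. For every $T$ and every $\|\theta\|\le1/2$,
\begin{equation}\label{eq:feasible}
\|[\theta;V_T]-W_0\|_F^2=\|\theta\|^2+\|\Lambda-W_0\|_F^2+4r^2J\le\tfrac34.
\end{equation}

\emph{The sample.}
Let $T$ be the set of pairs $(i,j)$ for which $x_{ij}$ occurs in $S$, and let $U=dJ-|T|$. Each pair is missed with probability $(1-1/n)^n\in[1/4,1/e]$. These events are pairwise negatively correlated, since $(1-2/n)^n\le(1-1/n)^{2n}$. Thus $\operatorname{Var}U\le dJ/4$. By Chebyshev's inequality, $|U-\E U|\le dJ/8$ with probability at least $1-16/(dJ)\ge1/2$. On this event,
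\[
U\ge dJ/8\qquad\text{and}\qquad|T|>dJ/2\ge q+J=m.
\]

Occurrences of $x=0$ add a constant to the risks and can be ignored. By Lemma~\ref{lem:select}, the contribution of $\Phi$ to $\hL$ has a unique global minimizer $\hW=[\theta;V_T]$. By \eqref{eq:values} this matrix also minimizes the contribution of $\ell_0$, and by \eqref{eq:feasible} it is feasible. So it is the unique ERM.

Compare it with the feasible matrix $W'=[0;V_{[d]\times[J]}]$, for which $\ell_0$ vanishes on every $x_{ij}$. Since $\Phi$ is $\kappa$-Lipschitz and $\|\hW-W'\|_F\le2$,
\[
L(\hW)-L(W^*)\ge L(\hW)-L(W')\ge\frac U{2n}h(r/24)-2\kappa\ge\frac{dJ}{32n}h(r/24).
\]
The lemma follows because $h(t)\ge\frac12\min\{t,\beta t^2\}$.
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}

Our second result shows that Theorem~\ref{thm:lower} is tight. It also covers approximate minimizers.

\begin{theorem}\label{thm:upper}
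For every $(k,m,\beta)$-instance, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $W\in\ball$ satisfy
\[
L(W)-L(W^*)\le8\Big(\hL(W)-\min_{\ball}\hL\Big)+CR+C\sqrt{\frac{\log(1/\delta)}n}.
\]
\end{theorem}

The proof allows each example to have its own loss function, so the theorem holds for labeled losses $\ell(Wx,y)$ as well. Following \citet{CLY24}, we subtract from the loss its linearization at $W^*$, which leaves a nonnegative function. This step, given in Appendix~\ref{app:upper}, reduces the theorem to a one-sided comparison.

\begin{lemma}\label{lem:onesided}
Let $\D$ be a distribution on the unit ball of $\R^m$. Let $f_x:\R^k\to[0,\infty)$ be a measurable family of $1$-Lipschitz, $\beta$-smooth functions with $f_x(0)=0$. Then
\[
Z=\sup_{\|\Delta\|_F\le1}\Big\{\E_{x\sim\D}f_x(\Delta x)-\frac8n\sum_{i=1}^nf_{x_i}(\Delta x_i)\Big\}
\qquad\text{satisfies}\qquad\E Z\le CR.
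\]
\end{lemma}

The idea is to compare the sample with the population one level set at a time. To identify the examples whose loss exceeds $t$, up to a constant factor in $t$, it suffices to know the predictions to accuracy $\tau\asymp\max\{t,\sqrt{t/\beta}\}$. Describing them takes roughly $k\min\{\tau^{-2},m\}$ bits, and the error at level $t$ is this length divided by $n$. Integrating over $t$ gives $k\sqrt m/n$.

For smooth losses, the same integral loses a logarithm, because all dyadic scales contribute equally. We avoid this by letting the description length depend on the matrix. All scales then draw on one Frobenius budget, so no matrix is expensive at all of them. A similar square-summability over scales underlies Talagrand's ellipsoid theorem \citep{Tal14}.

A \emph{code} is a finite set $\Code$ of matrices with a length function satisfying $\sum_{M\in\Code}e^{-\len(M)}\le1$.

\begin{lemma}\label{lem:code}
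Let $x_1,\dots,x_N$ lie in the unit ball of $\R^m$, and write $\|M\|_X=\max_i\|Mx_i\|$. There are codes $(\Code_j,\len_j)$, $j\ge0$, in $\R^{k\times m}$ with the following property. For every $\Delta$ with $\|\Delta\|_F\le1$ there are $M_j\in\Code_j$ and numbers $T_j=T_j(\Delta)\ge0$ such that
\[
\|\Delta-M_j\|_X\le2^{-j},\qquad\len_j(M_j)\le3kT_j+CN^{1/4}2^{3j/2},
\]
and
\begin{equation}\label{eq:budget}
\sum_{j\ge0}4^{-j}T_j\le6,\qquad\sum_{j\ge0}2^{-j}T_j\le18\sqrt m.
\end{equation}
\end{lemma}

\begin{proof}
Fix a $\frac12$-net of the unit sphere of $\R^k$ consisting of at most $5^k$ unit vectors. Let $j_0\ge0$ be the least integer with $4^{j_0}\ge m$, so that $\sqrt m\le2^{j_0}<2\sqrt m$.

\emph{Coarse scales.}
Given $\Delta$, start from $M=0$ and run phases $j=0,\dots,j_0$, each continuing from the previous one. In phase $j$ put $\tau=2^{-j}$. As long as some $i$ has $\|(\Delta-M)x_i\|>\tau$, choose $u$ in the net with $\langle u,(\Delta-M)x_i\rangle\ge\tau/2$ and update
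\[
M\leftarrow M+\tfrac\tau2\,ux_i^\top.
\]
An update decreases $\|\Delta-M\|_F^2$ by at least $\tau^2/2-\tau^2/4=\tau^2/4$. So the numbers $s_j$ of updates in the phases satisfy
\begin{equation}\label{eq:updates}
\sum_{j\le j_0}4^{-j}s_j\le4.
\end{equation}
Let $M_j$ be the matrix at the end of phase $j$, and let $T_j=s_0+\dots+s_j$. By construction $\|\Delta-M_j\|_X\le2^{-j}$.

We count the matrices $M_j$ that can arise with $T_j=T$. Phase $l$ uses a multiset of at most $p=4^{l+1}$ indices from $[N]$, and there are $\binom{N+p}p$ such multisets. Using $\log(1+z)\le z^a/a$ with $a=1/4$ and $a=3/4$,
\[
\log\binom{N+p}p\le p\log\Big(1+\frac Np\Big)+N\log\Big(1+\frac pN\Big)\le6N^{1/4}p^{3/4}.
\]
The multisets of phases $0,\dots,j$ can thus be chosen in at most $e^{H_j}$ ways, where $H_j=CN^{1/4}2^{3j/2}$. The order of the updates within a phase does not affect their sum. So, given the multisets, $M_j$ is determined by $T$ net vectors, and at most $5^{kT}e^{H_j}$ matrices arise.

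Let $\Code_j$ consist of all possible $M_j$; this set is finite by \eqref{eq:updates}. Give each element the length $3kT+H_j+1$, for the least $T$ with which it arises. This defines a code, since $\sum_{T\ge0}5^{kT}e^{-3kT-1}\le1$.

\emph{Fine scales.}
In a seminormed space of dimension $km$, every ball is covered by $5^{km}$ balls of half its radius. For $j>j_0$, cover the $\|\cdot\|_X$-ball of radius $2^{1-j}$ around each $M\in\Code_{j-1}$ in this way. Let $\Code_j$ consist of the new centers, each with length $\len_{j-1}(M)+3km$, keeping the least length if a center repeats. This is again a code. Choose $M_j$ within $2^{-j}$ of $\Delta$ among the centers belonging to $M_{j-1}$, and put $T_j=T_{j-1}+m$. The length bound is preserved.

For all $j$ we now have $T_j=\sum_{l\le\min\{j,j_0\}}s_l+m(j-j_0)_+$. By \eqref{eq:updates},
\begin{align*}
\sum_j4^{-j}T_j&=\frac43\sum_{l\le j_0}4^{-l}s_l+\frac49\,m4^{-j_0}\le6,\\
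\sum_j2^{-j}T_j&=2\sum_{l\le j_0}2^{-l}s_l+2m2^{-j_0}\le8\cdot2^{j_0}+2\sqrt m\le18\sqrt m.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
All the values $f_x(\Delta x)$ lie in $[0,1]$. Hence $Z\le1$, and we may assume $k\le n$.

Draw $x_1,\dots,x_{2n}$ independently from $\D$ and write $f_i=f_{x_i}$. For each $i\in[n]$, use an independent fair coin to put one of $i,n+i$ in a set $I$ and the other in a set $I'$. By Jensen's inequality and exchangeability, $n\E Z\le\E Y$, where
\[
Y=\sup_{\|\Delta\|_F\le1}\Big\{\sum_{i\in I'}f_i(\Delta x_i)-8\sum_{i\in I}f_i(\Delta x_i)\Big\}.
\]
Fix the $2n$ points and take the codes of Lemma~\ref{lem:code} for them. From now on, expectations are over the coins.

\emph{One level.}
For $t\in(0,1]$ let $\tau(t)=\max\{t,\frac12\sqrt{t/\beta}\}\le1$. We claim that if $\|u-v\|\le\tau(t)$, then
\begin{equation}\label{eq:sandwich}
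f_i(u)>4t\ \Longrightarrow\ f_i(v)>2t\ \Longrightarrow\ f_i(u)>t.
\end{equation}
If $\tau(t)=t$, this follows from the Lipschitz property. Otherwise $\beta$ is finite. Nonnegativity of $f_i$ at $u-\nabla f_i(u)/\beta$ gives $\|\nabla f_i(u)\|^2\le2\beta f_i(u)$ for all $u$, so $\sqrt{f_i}$ is $\sqrt{\beta/2}$-Lipschitz. Thus $|\sqrt{f_i(u)}-\sqrt{f_i(v)}|\le\sqrt{t/8}<(\sqrt2-1)\sqrt t$, which gives both implications.

For $P\subseteq[2n]$ let $\disc(P)=|P\cap I'|-2|P\cap I|$. Then $\E e^{\disc(P)/3}\le1$, because each pair $\{i,n+i\}$ contributes a factor of $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2<1$.

Let $j(t)$ be the least $j\ge0$ with $2^{-j}\le\tau(t)$. Define
\[
P_t(M)=\{i:f_i(Mx_i)>t\},\qquad
\zeta_t=\max_{M\in\Code_{j(t)}}\big\{\disc(P_{2t}(M))-3\len_{j(t)}(M)\big\}.
\]
By Jensen's inequality, $\E\zeta_t\le3\log\sum_Me^{-\len_{j(t)}(M)}\le0$. For any $\Delta$ and its approximation $M_{j(t)}$, \eqref{eq:sandwich} gives $P_{4t}(\Delta)\subseteq P_{2t}(M_{j(t)})\subseteq P_t(\Delta)$. Therefore
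\begin{equation}\label{eq:level}
|P_{4t}(\Delta)\cap I'|\le2|P_t(\Delta)\cap I|+3\len_{j(t)}(M_{j(t)})+\zeta_t.
\end{equation}

\emph{All levels.}
Let $t_0\in[n^{-1/2},1]$. We have
\[
4\int_{t_0}^1|P_{4t}(\Delta)\cap I'|\,dt\ge\sum_{i\in I'}f_i(\Delta x_i)-4nt_0,
\qquad
\int_{t_0}^1|P_t(\Delta)\cap I|\,dt\le\sum_{i\in I}f_i(\Delta x_i).
\]
The choice of $j(t)$ ensures $t\le\tau(t)<2^{1-j(t)}$. In particular,
\[
\int_{t_0}^1n^{1/4}2^{3j(t)/2}\,dt\le Cn^{1/4}t_0^{-1/2}\le C\sqrt n.
\]
Integrate \eqref{eq:level} over $[t_0,1]$, take the supremum over $\Delta$, and then take the expectation. Since $\zeta_t$ does not depend on $\Delta$, we obtain
\begin{equation}\label{eq:master}
\E Y\le4nt_0+C\sqrt n+36k\sup_{\|\Delta\|_F\le1}\int_{t_0}^1T_{j(t)}(\Delta)\,dt.
\end{equation}

First take $t_0=n^{-1/2}$. If $j(t)=j$, then $t<\min\{2\cdot2^{-j},16\beta4^{-j}\}$. By \eqref{eq:budget}, the integral in \eqref{eq:master} is at most $\min\{36\sqrt m,96\beta\}$. Thus $\E Y\le C\sqrt n+Ck\min\{\sqrt m,\beta\}$.

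Next take $t_0=\sqrt{k/n}$. By \eqref{eq:budget}, $T_{j(t)}\le6\cdot4^{j(t)}\le24/t^2$, so the integral is at most $24\sqrt{n/k}$. Thus $\E Y\le C\sqrt{kn}$. The smaller of the two bounds is at most $CnR$.
\end{proof}

\section{Dependence on the Reference Matrix}\label{sec:init}

Our last result restricts the size of $W_0$. Recall the rate $R_B$ from \eqref{eq:rateB}; the case $B=1$ is zero initialization.

\begin{theorem}\label{thm:init}
Let $k,m,n\ge1$, $\beta\in[1,\infty]$ and $B\ge1$.
\begin{enumerate}[label=(\alph*)]
\item In every $(k,m,\beta)$-instance with $\|W_0\|_F\le B-1$ and for every $\delta\in(0,1)$, with probability at least $1-\delta$, every ERM has excess risk at most $CR_B+C\sqrt{\log(1/\delta)/n}$.
\item If $m\ge2\log_2(2k)$, there is a $(k,m,\beta)$-instance with $\|W_0\|_F\le B-1$ in which, with probability at least $1/8$, every ERM has excess risk at least $cR_B$.
\end{enumerate}
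\end{theorem}

We do not determine the rate for a bounded reference matrix when $m<2\log_2(2k)$.

Part (b) is Lemma~\ref{lem:hard} with well-separated names $v_i$ in logarithmic dimension. Part (a) combines Theorem~\ref{thm:upper} with the following dimension-free bound. Unlike Theorem~\ref{thm:upper}, this bound relies on all examples sharing the same loss function.

\begin{lemma}\label{lem:sizefree}
Let $\ell:\R^k\to\R$ be convex, $1$-Lipschitz and $\beta$-smooth, let $B\ge1$, and let $x_1,\dots,x_n$ lie in the unit ball of $\R^m$. For independent uniform signs $\sigma_i$,
\[
\E\sup_{\|W\|_F\le B}\frac1n\sum_{i=1}^n\sigma_i\ell(Wx_i)\le C\min\Big\{\frac B{\sqrt{\log(2n)}},\ \frac{\beta B^2}{\log(2n)}\Big\}.
\]
\end{lemma}

The reason is that the predictions of any such $W$ fall into $\sqrt n$ clusters of diameter $O(B/\sqrt{\log n})$, and the loss is nearly affine on each cluster. After a random projection, Lemma~\ref{lem:code} shows that a small family of clusterings serves all $W$. The proofs of the lemma and the theorem are in Appendix~\ref{app:init}.

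\begin{thebibliography}{99}

\bibitem[Burla and Livni(2026)]{BL26}
T.~Burla and R.~Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

\bibitem[Carmon et~al.(2024)]{CLY24}
D.~Carmon, R.~Livni and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In \emph{AISTATS}, 2024.

\bibitem[Feldman(2016)]{Fel16}
V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.

\bibitem[Lei et~al.(2019)]{LDZK19}
Y.~Lei, \"U.~Dogan, D.-X.~Zhou and M.~Kloft. Data-dependent generalization bounds for multi-class classification. \emph{IEEE Transactions on Information Theory}, 65(5), 2019.

\bibitem[Magen and Shamir(2023)]{MS23}
R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. In \emph{NeurIPS}, 2023.

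\bibitem[Maurer(2016)]{Mau16}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.

\bibitem[Schliserman and Koren(2024)]{SK24}
M.~Schliserman and T.~Koren. Complexity of vector-valued prediction: From linear models to stochastic convex optimization. arXiv:2412.04274, 2024.

\bibitem[Shamir(2026)]{Sha26}
O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

\bibitem[Srebro et~al.(2010)]{SST10}
N.~Srebro, K.~Sridharan and A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

\bibitem[Talagrand(2014)]{Tal14}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Zhang(2002)]{Zha02}
T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{Journal of Machine Learning Research}, 2, 2002.

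\bibitem[Zhang and Zhang(2025)]{ZZ25}
Y.-F.~Zhang and M.-L.~Zhang. Tight and fast bounds for multi-label learning. In \emph{ICML}, 2025.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

We begin with two standard lemmas.

\begin{lemma}\label{lem:pack}
For every integer $p\ge1$ there are $2^p$ unit vectors in $\R^{p+1}$ with pairwise inner products at most $7/8$.
\end{lemma}

\begin{proof}
Take a maximal subset of the unit ball of $\R^p$ with pairwise distances at least $1/2$. The balls of radius $1/2$ around its points cover the unit ball, so by volume it has at least $2^p$ points. The map $z\mapsto(z,\sqrt{1-\|z\|^2})$ sends them to unit vectors without decreasing distances. Unit vectors at distance at least $1/2$ have inner product at most $7/8$.
\end{proof}

\begin{lemma}\label{lem:linear}
For all $k,m,n,\beta$ there is a $(k,m,\beta)$-instance with $W_0=0$ in which, with probability at least $1/8$, the ERM is unique and has excess risk $1/(4\sqrt n)$.
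\end{lemma}

\begin{proof}
Let $\ell(y)=\langle e_1,y\rangle$ and $x=\sigma e_1$, where $\sigma\in\{\pm1\}$ has mean $\mu=1/(8\sqrt n)$. If the sampled signs have a negative sum, the unique ERM is $e_1e_1^\top$, and its excess risk is $2\mu$. For fair signs this event has probability at least $1/4$. The relative entropy of the biased sample with respect to the fair one is at most $n\mu^2$. By Pinsker's inequality their total variation distance is at most $\sqrt{n\mu^2/2}<1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $R=1/\sqrt n+R'$. If $\min\{k,n\}<64$, then $R\le9/\sqrt n$ and Lemma~\ref{lem:linear} suffices.

Otherwise set $q=2$ and
\begin{equation}\label{eq:params}
d=\lfloor\min\{k,n\}/2\rfloor,\qquad J=\min\{m-q,\lfloor n/d\rfloor\}.
\end{equation}
Let $r=1/(4\sqrt J)$, and let $v_1,\dots,v_d$ be distinct points of the unit circle. The hypotheses of Lemma~\ref{lem:hard} hold for some $\alpha>0$. Since $J\ge\frac13\min\{m,n/d\}$, $d\ge\frac13\min\{k,n\}$ and $m,\beta\ge1$,
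\begin{equation}\label{eq:evaluate}
\frac{dJ}n\min\{r,\beta r^2\}\ge\frac d{16n}\min\{\sqrt J,\beta\}
\ge c\min\Big\{\frac{d\sqrt m}n,\sqrt{\frac dn},\frac{\beta d}n\Big\}\ge cR'.
\end{equation}
Use this instance if $R'\ge1/\sqrt n$, and the instance of Lemma~\ref{lem:linear} otherwise.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\ell$ is continuously differentiable. If $\beta=\infty$, replace $\ell$ by a Moreau envelope within $1/\sqrt n$ of it. This changes each of $L(W)-\min L$ and $\hL(W)-\min\hL$ by at most $2/\sqrt n$, which is absorbed in $CR$.

Define
\[
f_x(u)=\tfrac14\big(\ell(W^*x+2u)-\ell(W^*x)-\langle\nabla\ell(W^*x),2u\rangle\big).
\]
This function vanishes at $0$ and is nonnegative by convexity. Its gradient is $\frac12(\nabla\ell(W^*x+2u)-\nabla\ell(W^*x))$, so it is $1$-Lipschitz and $\beta$-smooth. Let $Z$ be as in Lemma~\ref{lem:onesided}, and let $G=\nabla L(W^*)$ and $\widehat G=\nabla\hL(W^*)$.

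For $W\in\ball$ put $\Delta=(W-W^*)/2$, so that $\|\Delta\|_F\le1$. Optimality of $W^*$ gives $\langle G,W-W^*\rangle\ge0$. Hence
\begin{align*}
L(W)-L(W^*)&=4\,\E_xf_x(\Delta x)+\langle G,W-W^*\rangle\\
&\le8\Big(\frac4n\sum_if_{x_i}(\Delta x_i)+\langle G,W-W^*\rangle\Big)+4Z\\
&\le8\big(\hL(W)-\hL(W^*)\big)+16\|G-\widehat G\|_F+4Z.
\end{align*}
The matrix $\widehat G$ is an average of $n$ independent matrices of Frobenius norm at most $1$ and mean $G$, so $\E\|G-\widehat G\|_F\le1/\sqrt n$. By Lemma~\ref{lem:onesided}, the variable $16\|G-\widehat G\|_F+4Z$ has expectation at most $CR$. Changing one example changes it by at most $64/n$. McDiarmid's inequality and $\hL(W^*)\ge\min\hL$ complete the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:init}}\label{app:init}

We use two classical results; see \citet{Ver18}.
\begin{itemize}
\item \emph{Sudakov's minoration.} A finite set $\mathcal Y\subset\R^p$ can be covered by at most $\exp(C_0w^2/\tau^2)$ balls of radius $\tau$. Here $w=\E\max_{y\in\mathcal Y}\langle g,y\rangle$ for a standard Gaussian vector $g$, and $C_0$ is an absolute constant.
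\item \emph{The Johnson--Lindenstrauss lemma.} Let $p\ge C\log(2n)$ and let $Q\in\R^{p\times k}$ have independent $N(0,1/p)$ entries. For any $n$ fixed points of $\R^k$, with probability at least $1/2$, the map $Q$ shrinks no pairwise distance by more than a factor of $2$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:sizefree}]
By uniform approximation we may assume that $\ell$ is differentiable. Subtracting a constant does not change the left side, so we may also assume $\ell(0)=0$. The left side is then at most $B$, so it suffices to treat $n$ larger than an absolute constant. Let $j\ge0$ be the largest integer with $C_04^j\le\frac12\log n$, so that $4^j=\Theta(\log n)$. Let $p=\lceil C\log(2n)\rceil$ be as in the Johnson--Lindenstrauss lemma.

\emph{A small family of partitions.}
If $\Delta\in\R^{p\times m}$ has $\|\Delta\|_F\le1$, then $\E\max_i\langle g,\Delta x_i\rangle\le\E\|\Delta^\top g\|\le1$. By Sudakov's minoration, $[n]$ has a partition $\pi(\Delta)$ into at most $\sqrt n$ cells, on each of which the vectors $\Delta x_i$ have diameter at most $2\cdot2^{-j}$.

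Apply Lemma~\ref{lem:code} to $x_1,\dots,x_n$ with $p$ rows. Every such $\Delta$ is within $2^{-j}$ in $\|\cdot\|_X$ of a codeword of length at most
\[
18p\,4^j+Cn^{1/4}2^{3j/2}\le C\sqrt n.
\]
There are at most $e^{C\sqrt n}$ codewords this short. For each one that is used, fix one matrix $\Delta'$ in the unit Frobenius ball that uses it. Let $\Pi$ be the collection of the partitions $\pi(\Delta')$. Then $\log|\Pi|\le C\sqrt n$. Every $\Delta$ is within $2\cdot2^{-j}$ in $\|\cdot\|_X$ of one of the fixed $\Delta'$, so the vectors $\Delta x_i$ have diameter at most $6\cdot2^{-j}$ on each cell of $\pi(\Delta')$.

Now let $W\in\R^{k\times m}$ satisfy $\|W\|_F\le B$. Since $\E\|QW\|_F^2\le B^2$, Markov's inequality gives $\|QW\|_F\le2B$ with probability at least $3/4$. Together with the Johnson--Lindenstrauss lemma, this yields a $Q$ for which $\Delta=QW/(2B)$ satisfies
\[
\|\Delta\|_F\le1\qquad\text{and}\qquad\|W(x_i-x_{i'})\|\le4B\|\Delta(x_i-x_{i'})\|\quad\text{for all }i,i'.
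\]
Hence, for some $\pi\in\Pi$, the predictions $Wx_i$ have diameter at most $\rho=24B2^{-j}$ on each cell of $\pi$.

\emph{Affine approximation.}
On each cell $P\in\pi$, linearize $\ell$ at the prediction of one member of $P$. This gives a vector $z_P\in\R^{1+m}$ with $\|z_P\|\le3B$ and
\[
|\ell(Wx_i)-\langle z_P,(1,x_i)\rangle|\le\min\{2\rho,\beta\rho^2/2\}\qquad(i\in P).
\]
Therefore
\[
\sup_{\|W\|_F\le B}\sum_i\sigma_i\ell(Wx_i)\le n\min\{2\rho,\beta\rho^2/2\}+3B\max_{\pi\in\Pi}Y_\pi,
\qquad Y_\pi=\sum_{P\in\pi}\Big\|\sum_{i\in P}\sigma_i(1,x_i)\Big\|.
\]
By the Cauchy--Schwarz inequality, $\E Y_\pi\le\sum_P\sqrt{2|P|}\le\sqrt2\,n^{3/4}$. Flipping one sign changes $Y_\pi$ by at most $2\sqrt2$. The exponential moment bound in McDiarmid's inequality then gives
\[
\E\max_{\pi\in\Pi}Y_\pi\le\sqrt2\,n^{3/4}+2\sqrt{n\log|\Pi|}\le Cn^{3/4}.
\]
Finally, $\rho\le CB/\sqrt{\log(2n)}$ and $Bn^{-1/4}\le CB/\log(2n)$. Since $\beta,B\ge1$, the lemma follows.
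\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
(a) If $R_B=R$, apply Theorem~\ref{thm:upper}. Otherwise, observe that the excess risk of every ERM is at most
\[
\sup_{W\in\ball}\big\{(L-\hL)(W)-(L-\hL)(W^*)\big\}.
\]
All feasible matrices have $\|W\|_F\le B$. By symmetrization, the expectation of this supremum is at most twice the bound of Lemma~\ref{lem:sizefree}, and so is at most $CR_B$. Since $|\ell(Wx)-\ell(W^*x)|\le2$, changing one example changes the supremum by at most $4/n$. McDiarmid's inequality gives the claim.

(b) If $R_B\le9/\sqrt n$, use Lemma~\ref{lem:linear}. Otherwise $R>9/\sqrt n$, so $\min\{k,n\}\ge64$ and $R'=R-1/\sqrt n\ge R/2$.

Define $d$ and $J$ by \eqref{eq:params}, now with $q=\lceil\log_2d\rceil+1$. Since $d\ge32$, we have $q\le d/4$. Also $q\le\log_2(2\min\{k,n\})\le m/2$, so again $J\ge\frac13\min\{m,n/d\}$. Lemma~\ref{lem:pack} provides $v_1,\dots,v_d\in\R^q$ with $\alpha=1/8$. Apply Lemma~\ref{lem:hard} with
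\[
r=\frac14\min\Big\{\frac1{\sqrt J},\ \frac B{\sqrt q}\Big\}.
\]
The resulting reference matrix has norm $(2r\sqrt q-\frac12)_+\le(B-1)/2$, as required.

If $r=1/(4\sqrt J)$, then \eqref{eq:evaluate} shows that the excess risk is at least $cR'\ge cR_B/2$. Otherwise $J<q/B^2\le m-q$. Hence $J=\lfloor n/d\rfloor$ and $dJ\ge n/2$, and the excess risk is at least
\[
c\min\Big\{\frac B{\sqrt q},\ \frac{\beta B^2}q\Big\}.
\]
This is at least a constant multiple of $R_B$, because $q\le\log_2(2n)$.
\end{proof}

\end{document}
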